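# When Can a Lipschitz Bandit Learn Its Partition from Its Own Rewards?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm that learns a decision tree uses each reward twice: once to choose the splits, and again to evaluate the leaves. We determine what this costs the TreeUCB algorithm of Wang, Ye, Geng and Rudin when the fitting rule is arbitrary. If the splits come from a class of VC dimension $V$ and the tree has $K$ leaves after $T$ rounds, the regret is $\widetilde O(\sqrt{VKT}+VK^2)$ plus the discretization error. The quadratic term is attained. In particular, interval splits on $[0,1]$ can cause linear regret with $O(\sqrt T)$ leaves, which contradicts the published consistency theorem. For hyperplane splits in $\mathbb R^d$, the quadratic term drops to $VdK$. Every axis-parallel or oblique rule that meets the usual budgets on leaf number and diameter is therefore minimax optimal up to logarithms.

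## 1 Introduction

Lipschitz bandit algorithms search a continuous space using noisy evaluations, as in the choice of a dose or of a learning rate. Most of them partition the space and run an upper confidence bound (UCB) strategy over the regions. TreeUCB [1] lets a regression tree, fitted to the observed rewards, supply the partition. It plays a uniformly random arm in the leaf of highest index. When a leaf is split, its children inherit its observations.

A fitting rule that sees the rewards also sees the noise, so it can shape a leaf to look better or worse than it is. We ask how much regret a rule can cause in this way, and how the answer depends on the splits it may use.

Theorem 1 of [1] asserts sublinear regret for every deterministic rule with nested partitions, vanishing diameters and $o(t^\gamma)$ regions for some $\gamma<1$. Its proof (Claim 3 there) treats the noise summed over the current leaf as a martingale. However, whether an old observation belongs to the current leaf can depend on that observation's noise. We show that the assertion is false in general, and that a quantitative version holds for all hyperplane trees.

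**Relation to prior work.** Zooming [2], HOO [3] and adaptive-treed bandits [4] attach their estimates to fixed arms or to regions from a prescribed countable family. Their boundaries cannot be fitted freely to the noise. One can also avoid the problem by sample splitting [5], or by discarding a leaf's data when it is split, but these change the algorithm.

For trees fitted to i.i.d. data, uniform concentration of leaf averages is known [6, 7]. Under arbitrary adaptive sampling, uniform concentration requires finite Littlestone dimension [8], which even thresholds on a line do not have. Between these extremes, VC classes have small sequential covers when the points are exchangeable [9, 10]. They are also learnable when the points are drawn adaptively with bounded densities [11, 12]. The latter results pay for the logarithm of the density bound. Here that bound is the inverse volume of the smallest leaf, which can be arbitrarily large. We borrow the coupling of [11, 12] and the sequential covering viewpoint, and use nestedness to remove the dependence on volume.

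Our contributions are: **1)** a regret bound for every rule with splits from a VC class, with no condition on depth, balance or leaf volume; **2)** a construction showing that its quadratic term is necessary, so that the critical leaf exponent is $\gamma=1/2$; **3)** a proof that for hyperplane splits every $\gamma<1$ is safe and the minimax rate is attained.

## 2 Main results

### 2.1 TreeUCB with an arbitrary fitting rule

The arm space $\mathcal A$ is a compact metric space of diameter at most $1$, with a Borel probability measure $\mu$. The payoff $f:\mathcal A\to[0,1]$ is $L$-Lipschitz and has a maximizer $a^*$. Playing $a_t$ returns a fresh reward $y_t\in[0,1]$, whose law depends only on $a_t$ and has mean $f(a_t)$. Write
$$\epsilon_t=y_t-f(a_t),\qquad R_T=\sum_{t\le T}\big(f(a^*)-f(a_t)\big).$$

Fix a class $\mathcal H$ of Borel sets with VC dimension at most $V$, where $V\ge1$. We make the usual measurability assumptions on suprema over $\mathcal H$. By Sauer's lemma, $\mathcal H$ has at most $(n+1)^V$ traces on $n$ points. The symbol $\lesssim$ hides absolute constants only.

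**Definition 1 (Fitting rule).** A *split* replaces a leaf $B$ by $B\cap H$ and $B\setminus H$, where $H\in\mathcal H$. A *fitting rule* starts from the single leaf $\mathcal A$. Before each round it makes finitely many splits, chosen in any way from the past, keeping all leaves of positive measure. Let $\mathcal P_t$ be the partition used in round $t$. Put $K_t=|\mathcal P_t|$ and $D_t=\max_{B\in\mathcal P_t}\operatorname{diam}B$.

**Definition 2 (Leaf statistics).** For a set $B$, let
$$n_t^0(B)=\#\{i<t:a_i\in B\},\qquad n_t(B)=\max\{1,n_t^0(B)\},\qquad S_t(B)=\sum_{i<t,\ a_i\in B}\epsilon_i .$$
Let $m_t(B)$ be the average of the corresponding rewards, or $1$ if there are none.

**Algorithm 1 (TreeUCB [1]).** The parameters are $C>0$ and $M\ge0$. In round $t$:

1. Form $\mathcal P_t$ using the fitting rule.
2. Choose $Q_t\in\mathcal P_t$ maximizing
$$U_t(B)=m_t(B)+C\sqrt{4\log t/n_t(B)}+M\operatorname{diam}B.$$
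3. Draw $a_t\sim\mu(\cdot\mid Q_t)$ and observe $y_t$.

**Theorem 1.** *There is an absolute constant $c_0\ge1$ such that the following holds for every fitting rule, every $C\ge c_0\sqrt V$ and every $T\ge16$. Put $K=K_T$ and $\mu_{\min}=\min_{B\in\mathcal P_T}\mu(B)$. With probability $1-O(T^{-2})$,*
$$R_T\lesssim\big(C+\sqrt V\log T\big)\sqrt{KT\log T}+VKJ\log T+(M+L\log T)\Big(1+\sum_{t\le T}D_t\Big),\tag{1}$$
*where $J=\min\{K,\log(2/\mu_{\min})\}$.*

*If $\mathcal A\subset\mathbb R^d$ is a convex body, $\mu$ is uniform and $\mathcal H$ consists of halfspaces, then (1) also holds with $J=d\log(dT)$.*

We call the second situation the *hyperplane case*.

**Remark 1.** The usual proof, which makes every leaf's confidence interval valid, is unavailable even in the hyperplane case. Play a Euclidean ball $n$ times, with fair coin flips as rewards. The ball has order $n^{(d-1)/(d+1)}$ disjoint caps of measure $1/n$. Cut off every cap that holds exactly one arm, with reward $0$. The remaining leaf typically has a noise sum of order $n^{(d-1)/(d+1)}$, which exceeds $\sqrt{n\log n}$ when $d\ge4$. This is the classical cap construction for convex sets [13].

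We replace leafwise validity by two weaker claims. The first says that some leaf near $a^*$ is optimistic. The second says that overestimation is small in total. Since (1) is trivial when $K>T$, all bounds below are asserted only on the event $K\le T$.

**Claim 1.** *With probability $1-O(T^{-2})$, for all $\sqrt T\le t\le T$,*
$$U_t(Q_t)\ge f(a^*)-L(1+\log_2T)(D_t+1/T).$$

**Claim 2.** *With probability $1-O(T^{-2})$, for $J$ as in Theorem 1,*
$$\sum_{t\le T}\frac{S_t(Q_t)}{n_t(Q_t)}\lesssim\sqrt{VKT}\log^{3/2}T+VKJ\log T.$$

We also use the point scattering inequalities of [1], in the form
$$\sum_{t\le T}\frac1{n_t(Q_t)}\lesssim K\log T,\qquad \sum_{t\le T}\frac1{\sqrt{n_t(Q_t)}}\lesssim\sqrt{KT}.\tag{2}$$
These are deterministic. They hold because the $j$-th arm to fall in a leaf of $\mathcal P_T$ is drawn from a region that already holds at least $j-1$ arms.

Both claims rest on one lemma, which we need in a slightly more general setting.

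**Definition 3 (Nested sampling).** In each of $T$ rounds, a *nested sampling scheme* first makes finitely many splits, now allowing children of measure zero. It then either passes, or chooses a leaf $Q_t$ of positive measure, draws $a_t\sim\mu(\cdot\mid Q_t)$ and observes $y_t$. It may use the past and private randomness. On a pass we set $\epsilon_t=0$.

The *level* of a node $B$ is the integer $\ell$ with $T^{-5(\ell+1)}<\mu(B)\le T^{-5\ell}$, or $\infty$ if $\mu(B)=0$. A played round $i$ is *stray* if the level of the final leaf containing $a_i$ exceeds the level of $Q_i$ by at least $3$. Otherwise it is *regular*. For a node $v$, put
$$I(v,t)=\{i<t:\ i\text{ is regular and }a_i\in v\}.$$

**Lemma 1 (Nested sampling inequalities).** *Consider a nested sampling scheme with $T\ge16$, and let $K$ be its final number of leaves. With probability $1-O(T^{-5})$, either $K>T$ or both of the following hold.*

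*(a) There are at most $48VK$ stray rounds.*

*(b) For all nodes $v_1,\dots,v_K$ of the final tree, all times $t_j\le T$ and all $\theta_j\in[-1,1]$, the vector $u=\sum_{j\le K}\theta_j\mathbf 1_{I(v_j,t_j)}\in\mathbb R^T$ satisfies*
$$\langle u,\epsilon\rangle\lesssim\sqrt{VK\log T}\,\big(\|u\|_2+1/T\big).$$

#### 2.1.1 Proof of Lemma 1

Stop the scheme if it tries to exceed $T$ leaves, so that there are fewer than $2T$ nodes. A *block* is a maximal connected set of nodes of one finite level, and its *head* is its top node. A block of level $\ell$ *watches* a split if the split node is its head or a descendant of its head, and has level at most $\ell+2$. Levels are nondecreasing down the tree. Hence each split is watched by at most three blocks, whose levels are distinct modulo $3$.

**Coupling.** We apply the coupling of [11, 12] separately to each block. When a head $h$ is created, draw a *pool* of $T^7$ i.i.d. points from $\mu(\cdot\mid h)$, arranged in $T$ rows of length $T^6$. The scheme does not see the pools. In round $t$, take the pool of the block of $Q_t$, and let $a_t$ be the first point of row $t$ that lies in $Q_t$. If there is none, draw $a_t$ afresh.

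This preserves the law of the observations. Since $\mu(Q_t\mid h)>T^{-5}$, the probability that a fresh draw is ever needed is at most $Te^{-T}$. We count this event as a failure.

**Proof of (a).** Fix a head $h$ and condition on everything that precedes its pool. For $k\ge1$, let $\mathcal W_k$ consist of the sets $W$ with $\mu(W\mid h)\le T^{-9}$ that are unions of leaves of some tree with root $h$ and $k$ splits. Counting tree shapes, subsets of leaves and traces of splits shows that $\mathcal W_k$ has at most
$$4^k\,2^{k+1}(T^8+1)^{Vk}\le T^{10Vk}$$
traces on $T^8$ points.

We use a large ghost sample, as in [14]. Extend the pool to $T^8$ i.i.d. points. Suppose some $W\in\mathcal W_k$ contains at least $16Vk$ pool entries. With conditional probability at least $1-1/T\ge1/2$, it contains none of the added points. In that case some trace of size at least $16Vk$ lies wholly inside the pool.

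Under a random permutation of the $T^8$ points, a fixed set of $s$ indices lands inside the pool with probability at most $T^{-s}$. Therefore
$$\mathbb P\big(\text{some }W\in\mathcal W_k\text{ contains at least }16Vk\text{ pool entries}\big)\le2T^{-6Vk}.$$
The sum over all $k$ and all heads is $O(T^{-5})$. Exclude these events.

Now suppose the block of $h$ has level $\ell$ and watches $k$ splits. These splits form a tree with root $h$. Let $W$ be the union of the leaves of that tree that have level at least $\ell+3$. Then $\mu(W\mid h)\le T\cdot T^{-10}$, so $W\in\mathcal W_k$; if $k=0$, then $W$ is empty.

The stray rounds played in this block use distinct pool entries lying in $W$, so there are at most $16Vk$ of them. The values of $k$ sum to at most $3K$ over all blocks. This proves (a).

**Proof of (b).** Rounding each $\theta_j$ to a multiple of $T^{-3}$ changes $u$ by at most $1/T$ in $\ell_1$ norm, so assume this has been done. Number the nodes in order of creation. A *description* consists of:

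- the number of the node that is split at each of the $K-1$ steps;
- a list of at most $48VK$ stray rounds;
- three integers between $1$ and $(T^7+1)^V$ for each split;
- the triples $(v_j,t_j,\theta_j)$, with nodes given by their numbers.

The three integers correspond to the blocks watching the split, indexed by level modulo $3$. Each is the lexicographic rank of the trace of the splitting set among all traces of $\mathcal H$ on that block's pool. For each $K$, the descriptions form a deterministic set of size at most $T^{c_1VK}$, with $c_1$ absolute.

Any description defines a number $\tilde u_i$ before $y_i$ is drawn. If round $i$ is a pass or is listed as stray, put $\tilde u_i=0$. Otherwise, start at $Q_i$ and route the pool entry $a_i$ down the described tree, using the described traces on its pool. Let $\tilde u_i$ be the sum of those $\theta_j$ for which $i<t_j$ and $v_j$ lies on the path from the root to the leaf reached. If any step is undefined, put $\tilde u_i=0$.

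In a regular round $i$, every split between $Q_i$ and the final leaf of $a_i$ is watched by the block of $Q_i$. Thus, outside the excluded events, the true description gives $\tilde u=u$.

Fix a description and $\lambda>0$. Given everything drawn before $y_i$, including the pools, $\epsilon_i$ is centered and lies in an interval of length $1$. Hoeffding's lemma gives
$$\mathbb E\exp\big(\lambda\langle\tilde u,\epsilon\rangle-\lambda^2\|\tilde u\|_2^2/8\big)\le1.$$
Put $\beta=(c_1VK+9)\log T$. Take a union bound over $K\le T$, over descriptions, and over $\lambda=T\sqrt\beta/p$ for $p=1,\dots,T^3$. With probability at least $1-T^{-5}$, all these choices satisfy
$$\langle\tilde u,\epsilon\rangle\le\beta/\lambda+\lambda\|\tilde u\|_2^2/8.$$
Choose the true description and $p=\lfloor T\|u\|_2\rfloor+1$, which is allowed because $\|u\|_2\le T^{3/2}$. This gives (b). ∎

#### 2.1.2 Proof of Claim 1

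Fix $t\le T$ and a Borel set $G$, and let $k$ be the number of leaves of $\mathcal P_t$ that meet $G$. We first show that, with probability $1-O(T^{-5})$,
$$\sum_{B\in\mathcal P_t,\ B\subset G}\frac{|S_t(B)|}{\sqrt{n_t(B)}}\le c_2\,k\sqrt{V\log T},\tag{3}$$
where $c_2$ is absolute. If $\mu(G)=0$, the sum is empty.

Otherwise, TreeUCB restricted to $G$ is a nested sampling scheme for $\mu(\cdot\mid G)$, as follows. Keep the splits whose two children both meet $G$. In round $i<t$, toss a private coin with success probability $\mu(G\mid Q_i)$. On success, sample $Q_i\cap G$. On failure, pass, and privately simulate an arm in $Q_i\setminus G$ and its reward. After forming $\mathcal P_t$, make no more splits and always pass. This scheme has $k$ leaves, and we apply Lemma 1 to it.

For the regular rounds, use (b) with $u=\sum_{B\subset G}\pm n_t(B)^{-1/2}\mathbf 1_{I(B,t)}$, choosing the signs to produce absolute values. Since $\|u\|_2^2\le k$, these rounds contribute $\lesssim k\sqrt{V\log T}$ to (3). If $B$ holds $s_B$ stray arms, then by (a) the stray rounds contribute at most $\sum_B\sqrt{s_B}\le\sqrt{k\cdot48Vk}$. This proves (3).

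Let $G(r)$ be the closed ball of radius $r$ about $a^*$. By a union bound, (3) holds with probability $1-O(T^{-3})$ for all $t\le T$ and all $G(j/T)$ with $0\le j\le T$. Larger radii give $\mathcal A$ again.

We now use the standard ball-growing argument. Put $r=\lceil TD_t\rceil/T$, and let $k_j$ count the leaves that meet $G(jr)$. Since $1\le k_j\le T$, some $0\le j\le\log_2T$ has $k_{j+1}\le2k_j$.

The $k_j$ leaves that meet $G(jr)$ all lie inside $G((j+1)r)$. By (3), one of them satisfies
$$\frac{|S_t(B)|}{\sqrt{n_t(B)}}\le2c_2\sqrt{V\log T}\le C\sqrt{4\log t},$$
provided $t\ge\sqrt T$ and $c_0\ge\sqrt2\,c_2$. On this leaf $f\ge f(a^*)-L(j+1)r$. Hence $U_t(B)\ge f(a^*)-L(j+1)r$, and this also holds if $B$ has no observations. Since $U_t(Q_t)\ge U_t(B)$, the claim follows. ∎

#### 2.1.3 Proof of Claim 2

Observation $i$ enters the sum in Claim 2 with weight $1/n_t(Q_t)$ in every later round $t$ with $a_i\in Q_t$. We need two lemmas to control its total weight.

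A *run* is a maximal connected set of nodes with the same value of $\lfloor\log_2(1/\mu(B))\rfloor$. It is a path, because two siblings cannot both have more than half of their parent's measure. Call round $t$ *thin* if it is the $r$-th round played in its run and $n_t^0(Q_t)<r/8$.

**Lemma 2.** *With probability $1-O(T^{-2})$, there are $\lesssim VK\log T$ thin rounds.*

*Proof.* The statement concerns only the observations, so we may use a new coupling. When the top node $h$ of a run is created, draw an i.i.d. sequence $X_1,X_2,\dots$ from $\mu(\cdot\mid h)$. In each round of the run, read further along the sequence until a point lies in $Q_t$, and play that point. This preserves the law.

The VC inequality [15, Theorem 12.5] says the following. If a class has at most $s(n)$ traces on $n$ points, then, except with probability $8s(n)e^{-n/512}$, its frequencies in $n$ i.i.d. points are all within $1/4$ of their means. For intersections of at most $k$ members of $\mathcal H$ or their complements, $s(n)\le(3(n+1)^V)^k$. The failure probability is thus at most $T^{-5}$ whenever $c_3Vk\log T\le n\le T$, with $c_3$ absolute. Take a union bound over runs, $k\le T$ and $n\le T$.

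Let $t$ be the $r$-th round of a run with $k$ nodes, and suppose $r-1\ge c_3Vk\log T$. Since $\mu(Q_t\mid h)>1/2$, at least $(r-1)/4\ge r/8$ of $X_1,\dots,X_{r-1}$ lie in $Q_t$. Each of these has already been read. It was then played, because the earlier regions of the run contain $Q_t$. So $t$ is not thin.

The run therefore has $\lesssim Vk\log T$ thin rounds, and the values of $k$ sum to $2K-1$. ∎

Within one run, the sum of $1/n_t(Q_t)$ over rounds that are not thin is at most $8(1+\log T)$. The nodes containing $a_i$ lie on one path. Hence, for every $i$ and every $\Lambda\ge2$,
$$\sum_{\substack{t>i\text{ not thin}\\ a_i\in Q_t,\ \mu(Q_t)\ge\mu(Q_i)/\Lambda}}\frac1{n_t(Q_t)}\lesssim\log\Lambda\,\log T.\tag{4}$$

The next lemma is the only place where convexity is used.

**Lemma 3.** *In the hyperplane case, put $\vartheta=(8d)^{-d}T^{-2d-6}/d!$. With probability at least $1-T^{-2}$, for each $t\le T$ there are at most $d$ rounds $i<t$ with $a_i\in Q_t$ and $\mu(Q_t)<\vartheta\mu(Q_i)$.*

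*Proof.* Fix $i_0<\dots<i_d$. For $1\le k\le d$, just before $a_{i_k}$ is drawn, choose a nonzero linear functional $\phi_k$ that is constant on $a_{i_0},\dots,a_{i_{k-1}}$. Scale it so that $\phi_k(Q_{i_k})$ has length $1$.

The closure of $Q_{i_k}$ contains the two cones that join any section $\{\phi_k=x\}$ to a minimizer and a maximizer of $\phi_k$. Comparing volumes shows that $\phi_k(a_{i_k})$ has conditional density at most $d$. Thus $\eta_k=|\phi_k(a_{i_k}-a_{i_0})|$ has conditional density at most $2d$, and $\mathbb E[\eta_k^{-1/2}\mid\text{past}]\le\sqrt{8d}$. By Markov's inequality,
$$\mathbb P\Big(\prod_k\eta_k<d!\,\vartheta\Big)\le(d!\,\vartheta)^{1/2}(8d)^{d/2}=T^{-d-3}.$$
Exclude this event for each of the at most $T^{d+1}$ tuples.

Suppose that $i_0<\dots<i_d$ all have the stated property for some $t$. Then $Q_{i_0}\supset\dots\supset Q_{i_d}\supset Q_t$, and $Q_t$ contains the simplex spanned by the $d+1$ arms.

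The matrix $(\phi_k(a_{i_j}-a_{i_0}))_{k,j\ge1}$ is triangular with diagonal entries $\pm\eta_k$. So the linear map $(\phi_1,\dots,\phi_d)$ sends the simplex to one of volume $\prod_k\eta_k/d!\ge\vartheta$. It sends $Q_{i_d}$ into a unit cube. Hence $\mu(Q_t)\ge\vartheta\mu(Q_{i_d})$, a contradiction. ∎

We now prove Claim 2. Each term of its sum is at most $1$, so the thin rounds contribute $\lesssim VK\log T$. In the remaining rounds, we divide $S_t(Q_t)$ into its regular and stray parts.

**Regular part.** Let $u_t=\mathbf 1_{I(Q_t,t)}/n_t(Q_t)$ if $t$ is not thin, and $u_t=0$ otherwise. We must bound $\langle w,\epsilon\rangle$, where $w=\sum_tu_t$.

The final leaf of a regular round $i$ has measure at least $T^{-15}\mu(Q_i)$, so (4) gives $\|w\|_\infty\lesssim\log^2T$. Also $\|w\|_1\le T$. Together with (2), this gives
$$\|w\|_2^2\lesssim T\log^2T,\qquad\sum_t\|u_t\|_2^2\lesssim K\log T.$$

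The vector $w$ has $T$ summands, while Lemma 1(b) allows only $K$. We sparsify it by Maurey's method [16]. With the data held fixed, draw $\tau_1,\dots,\tau_K$ independently and uniformly from $\{1,\dots,T\}$, and let $u=\sum_ju_{\tau_j}$. Then $\mathbb E_\tau u=(K/T)w$, and
$$\mathbb E_\tau\|u\|_2^2\le\frac{K^2}{T^2}\|w\|_2^2+\frac KT\sum_t\|u_t\|_2^2\lesssim\frac{K^2\log^2T}{T}.$$
Lemma 1(b) holds for every outcome of $\tau$. Averaging it and multiplying by $T/K$ gives
$$\langle w,\epsilon\rangle\lesssim\sqrt{VKT}\log^{3/2}T.$$

**Stray part.** There are at most $48VK$ stray observations. Each has total weight $\lesssim K\log T$ by (2), and $\lesssim\log(2/\mu_{\min})\log T$ by (4). This gives the first value of $J$.

In the hyperplane case, apply (4) with $\Lambda=1/\vartheta$, noting that $\log\Lambda\lesssim d\log(dT)$. By Lemma 3, this leaves out at most $d$ observations in each round $t$. By (2), these contribute $\lesssim dK\log T$ in total. This gives the second value of $J$. ∎

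#### Proof of Theorem 1

By Lipschitzness,
$$m_t(Q_t)\le f(a_t)+LD_t+\frac{S_t(Q_t)}{n_t(Q_t)}+\mathbf 1[n_t^0(Q_t)=0].$$
Combining this with Claim 1 gives, for $t\ge\sqrt T$,
$$f(a^*)-f(a_t)\le\frac{S_t(Q_t)}{n_t(Q_t)}+\frac{1+2C\sqrt{\log T}}{\sqrt{n_t(Q_t)}}+\big(M+L(2+\log_2T)\big)\Big(D_t+\frac1T\Big).$$
For $t<\sqrt T$, the same inequality holds after adding $2$ to its right side. Sum over $t$, and apply Claim 2 and (2). ∎

### 2.2 The quadratic term is necessary

A convex leaf that shrinks drastically keeps at most $d$ of its old observations. A disconnected leaf can keep many lucky observations and reuse them.

Let $\mathcal A=[0,1]^d$, with the sup metric and Lebesgue measure. Let $\mathcal H_q$ consist of the sets $\{a:a^{(j)}\in E\}$, where $1\le j\le d$ and $E$ is a union of at most $q$ intervals.

**Theorem 2.** *Fix $d,q\ge1$ and $\gamma\in(0,1)$. There are a $1$-Lipschitz instance and a deterministic fitting rule with splits from $\mathcal H_q$ such that, on every history,*
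$$K_t\le c_{d,\gamma}\,t^\gamma,\qquad D_t\le t^{-\gamma/d}.$$
*For every $C>0$ and $M\ge0$, TreeUCB with this rule almost surely satisfies*
$$R_T\gtrsim\min\{T,\ qT^{2\gamma}\}\qquad\text{for all sufficiently large }T.$$

*Proof.* Let $f(a)=\frac14\max\{a^{(1)},\frac12\}$. On the *bad half* $a^{(1)}<1/2$, rewards are Bernoulli$(1/8)$. On the other half they equal $f(a)$. Each play in the bad half costs $1/8$. All intervals below are closed on the left and open on the right, except at the endpoint $1$.

**The rule.** Stage $s\ge0$ consists of the rounds $N\le t<2N$, where $N=2^s$. Put $g_s=\lceil\gamma(s+1)/d\rceil$ and $k=k_s=\lceil N^\gamma\rceil$.

At the start of the stage, cut every leaf along the dyadic grid of side $2^{-g_s}$. This gives the bound on $D_t$.

Next, choose a leaf in the bad half that is a dyadic cube outside the cubes $W_0,\dots,W_{s-1}$ of earlier stages. Subdivide it dyadically $2g_s+s$ times, each time following a subcube with the fewest arms. The result is a cube $W_s$ of side at most $2^{-2g_s}$ that holds no arms. Its siblings supply the choice for the next stage.

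Inside $W_s$ we cut only along the first coordinate, and we identify intervals with the corresponding slabs of $W_s$. Divide $W_s$ conceptually into $(N+1)^{k+3}$ equal slabs, called *atoms*.

The rule maintains one leaf, the *trap*, through at most $k$ phases. In phase $j$, the trap is the union of a working interval $I_j$ and $b_j$ *bait* atoms. Initially $I_1=W_s$ and $b_1=0$. Phase $j$ ends when the trap has been played $b_j+1$ times during it. The rule then does the following.

1. It adds to the bait the atoms of $q$ arms that received reward $1$ in this phase, or of all such arms if there are fewer.
2. It divides $I_j$ into $N+1$ equal parts and chooses as $I_{j+1}$ a part that holds no arms.
3. It cuts the rest of $I_j$ away from the trap. This is a union of at most $q+2$ intervals, so three splits suffice.

The attack stops after $k$ phases, at the end of the stage, or when an arm drawn from the trap lands in an occupied atom. The trap always contains at least $(N+1)^3$ atoms, so such a collision has probability at most $N^2/(N+1)^3\le2^{-s}$. By the Borel–Cantelli lemma, almost surely only finitely many stages have a collision.

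**Number of leaves.** In stage $s$, all leaves outside $W_0,\dots,W_s$ are dyadic cubes. At most $2^{dg_s}$ have side $2^{-g_s}$, and $O_d((s+1)^2)$ are smaller. Inside $W_r$, the attack made at most $3k_r+1$ pieces. The current grid cuts each of these into at most $1+2^{d(g_s-2g_r)}$ leaves. Up to a constant depending on $d$, the total is at most
$$2^{\gamma s}+(s+1)^2+\sum_{r\le s}2^{\gamma r}\big(1+2^{\gamma(s-2r)}\big)=O_\gamma(2^{\gamma s}).$$

**The trap beats the good half.** At the start of phase $j$, the trap holds exactly $b_j$ arms, all with reward $1$. Before each round of the phase it holds at most $2b_j$ arms. Its index is therefore at least $1/2$. This includes the case $b_j=0$, by the convention for empty leaves.

The good half has $O_d(N^\gamma)$ leaves, and its rewards are at most $1/4$. For large $s$ we have $MD_t<1/8$. A good leaf with more than $256C^2\log(2N)$ observations then has index below $1/2$. Hence only $o(N)$ rounds are played in the good half while the attack lasts.

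**Length of the attack.** Draw the successive rewards of the trap in advance. They determine the chain
$$b_{j+1}=b_j+\min\{q,\operatorname{Bin}(b_j+1,1/8)\}.$$
Each increment is positive with conditional probability at least $1/8$. Once $b_j$ exceeds a constant $b^*(q)$, each increment equals $q$ with conditional probability at least $3/4$.

For fixed $q$ and large $k$, Chernoff bounds give the following outside an event of probability $e^{-\Omega(k)}$. The chain passes $b^*(q)$ in the first quarter of the phases, and it gains $q$ in at least half of the second quarter. Each phase of the last half then has $b_j\ge qk/9$. Completing all the phases therefore takes at least $qk^2/20$ plays of the trap. The exceptional probabilities are summable over $s$.

Almost surely, then, every late attack either lasts for its whole stage or completes $k$ phases with at least $qk^2/20$ plays. In both cases the stage has regret at least $\frac18\min\{N/2,\ qN^{2\gamma}/20\}$. The last stage completed by time $T$ has $N>T/4$, which finishes the proof. ∎

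### 2.3 Use cases of the bounds

In the upper bounds below, $C\ge c_0\sqrt V$ and $M$ are fixed. The failure probability in Theorem 1 is summable, so almost surely (1) holds for all large $T$.

**Consistency.** Suppose $K_t=O(t^\gamma)$ and $D_t=o(1/\log t)$. This diameter condition is stronger than the pointwise one in [1]. Theorem 1 gives $R_T/T\to0$ almost surely in each of the following cases:

- $\gamma<1/2$, for any VC class of splits;
- $\gamma<1$, in the hyperplane case;
- $\gamma<1$, for any VC class, if the leaves of $\mathcal P_t$ have measure at least $t^{-O(1)}$.

The first range cannot be enlarged. Theorem 2 with $d=q=1$ and $\gamma=1/2$ gives linear regret. Its rule is deterministic and nested, has $o(t^{0.6})$ leaves, and has uniformly vanishing diameters. It meets all four conditions of Theorem 1 of [1], so it disproves that theorem for every choice of $C$ and $M$. Taking a single context disproves Theorem 2 of [1] as well.

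**Sharpness.** Take $d=1$, so that $\mathcal H_q$ has VC dimension $V=2q$, and let $1/3<\gamma\le1/2$. Theorem 2 gives regret of order at least $VT^{2\gamma}$, capped at $T$. The other terms of (1) are $\widetilde O(T^{(1+\gamma)/2}+T^{1-\gamma})$, which is of lower order. So the term $VK^2$ is sharp up to logarithms, and it dominates once $K$ passes $T^{1/3}$. The term $\sqrt{KT}$ is already needed for ordinary $K$-armed bandits [17]. We do not claim that its factor $\sqrt V$ or the logarithms are optimal.

**The minimax rate.** On $[0,1]^d$, impose the budgets $K_t=O(t^{d/(d+2)})$ and $D_t=O(t^{-1/(d+2)})$. Every hyperplane rule within these budgets almost surely has
$$R_T=O\big(T^{\frac{d+1}{d+2}}\log^{3/2}T\big),$$
and this exponent is minimax optimal [2, 3]. Here $V\le d+1$ for oblique splits, and $V\lesssim\log(2d)$ for axis-parallel splits.

Within the same budgets, Theorem 2 gives linear regret with the slab splits $\mathcal H_1$ in every dimension $d\ge2$. A slab split differs from two parallel hyperplane splits only in leaving the two outer pieces in a single leaf.

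## 3 Conclusion

For a fixed VC class of splits, fitting the tree to the rewards can add regret of order $K^2$ to TreeUCB, and no more, up to logarithms. This cost comes from the $O(VK)$ observations that survive a drastic shrinking of their region. Convex leaves, or a polynomial floor on leaf volume, limit how long those observations can matter. Our upper bounds use both nestedness and the random draw within a leaf. They do not cover adversarial contexts or trees refitted from scratch.
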